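\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TG}{\mathrm{TG}}
\newcommand{\refpt}{p^{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{{\downarrow}}
\newcommand{\CCG}{C\&CG}
\DeclareMathOperator{\HV}{HV}
\DeclareMathOperator{\MAS}{MAS}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\code}{code}

\title{Master problems with optimally few second-stage copies for\\ hypervolume-based column-and-constraint generation}
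\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kager and Thielen recently gave a column-and-constraint generation algorithm that maximizes the worst-case hypervolume of a bi-objective two-stage robust mixed-integer program. With $N$ copies of the second stage per scenario, their master problem has discretization error $O(1/N)$. We construct a randomized linear mixed-integer master problem with error $O(L/N^2)$. Here, $L$ is logarithmic in the numbers of first-stage decisions and scenarios and in the inverse failure probability. More generally, for any fixed number $d\ge2$ of objectives and any upper bound $U\le1$ on the normalized optimal value, we show that error $\eps U$ is attained with
\[
O\Bigl(\min\bigl\{(\Lambda/\eps)^{d-1},\ (\Lambda L/\eps)^{1-1/d},\ L/\eps\bigr\}\Bigr)
\]
copies, where $\Lambda=\ln(e/U)$. The first term is attained deterministically and already replaces the factor $1/U$ required by the slab decomposition with its logarithm. We prove a lower bound that matches in all three parameters and applies to every master problem that accesses the second-stage constraints only through copies of them. The resulting algorithm terminates for every positive target gap, with an explicit bound on the number of iterations.
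\end{abstract}

\section{Introduction}\label{sec:intro}

In two-stage robust optimization~\cite{BGGN}, a first-stage decision is fixed before a scenario is revealed, and a second-stage decision is taken afterwards. Column-and-constraint generation (\CCG)~\cite{ZZ} solves such problems through a sequence of \emph{master problems}, each of which contains only some of the scenarios. If there is a single objective, one copy of the second-stage variables and constraints suffices for each included scenario.

With several objectives, the outcome of the second stage is a set of nondominated points. Kager and Thielen~\cite{KT} measure this set by its hypervolume~\cite{ZT} and look for a first-stage decision whose smallest hypervolume over all scenarios is as large as possible. For two objectives, they cut the objective space into slabs of equal width and attach a copy of the second stage to each slab. Their experiments show that the running time is dominated by the master problem and depends strongly on the number of these copies. This raises the question of how many copies a given accuracy requires.

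To state their answer, scale the objectives so that the reference point is the all-ones vector, and let $\OPT\in[0,1]$ be the optimal value. Their main theorem~\cite[Theorem~3.5]{KT} shows that the optimal value $\tilde z$ of a master problem with slab width $w$ satisfies
\begin{equation}\label{eq:KT}
\OPT\le\tilde z+\mathrm{EM}_{\max},\qquad\text{where }\mathrm{EM}_{\max}\le w.
\end{equation}
This master problem has up to $\lfloor1/w\rfloor$ copies per scenario. Certifying a relative gap $\eps$ thus takes on the order of $1/(\eps\cdot\OPT)$ copies in the worst case, which can be exponential in the encoding length of the instance. Moreover, the termination result~\cite[Proposition~3.8]{KT} requires $\OPT>0$ and a sufficiently accurate evaluation step.

We improve the dependence on both $\eps$ and $\OPT$. In our master problem, the solver selects a set of at most $N$ attainable points and receives their hypervolume plus a small random bonus, which is computed by hashing the set. The larger the part of the dominated region that $N$ points must leave uncovered, the more nearly optimal sets there are, and the larger the best available bonus becomes. With a suitable calibration, the bonus compensates for the uncovered volume up to an error of lower order.

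Section~\ref{sec:fund} fixes the setting. Section~\ref{sec:alg} presents the master problem, its error bound, and the algorithm. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:concl} concludes.

\paragraph{Contributions}
Let $d\ge2$ be the number of objectives, which we regard as a constant. Let $U\in(0,1]$ be an upper bound on $\OPT$, and put $\Lambda\coloneqq\ln(e/U)$. For a finite set $\X$ of first-stage decisions, a scenario set $S$, and a failure probability $\delta$, the parameter $L$ is essentially $\log_2(|\X||S|/\delta)$. Continuous first-stage variables are covered in Appendix~\ref{app:L}. We obtain the following results:
\begin{itemize}
\item A linear mixed-integer master problem for which $\OPT\le\tilde z+\eps U$ holds with probability at least $1-\delta$, and which has $O(N^*)$ copies per scenario, where
\begin{equation}\label{eq:Nstar}
N^*\coloneqq\min\bigl\{(\Lambda/\eps)^{d-1},\ (\Lambda L/\eps)^{1-1/d},\ L/\eps\bigr\}
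\end{equation}
(Theorem~\ref{thm:bounds}). The first term is achieved without randomization. For $d=2$, the $1/(\eps U)$ copies behind~\eqref{eq:KT} are thus reduced to $O(\Lambda/\eps)$ deterministically and to $O(\sqrt{\Lambda L/\eps})$ with randomization. For every $d$, the exponent of $1/\eps$ in the second term is less than one.
\item A proof that $\Omega(N^*)$ copies are necessary, and that deterministic master problems need $\Omega((\Lambda/\eps)^{d-1})$ copies (Theorem~\ref{thm:lower}). This also applies to nonlinear master problems.
\item A \CCG{} algorithm that needs no prior bound on $\OPT$, always detects the case $\OPT=0$, and otherwise reaches any positive target gap after at most $|S|+\log_2(1/\OPT)$ master problems, with probability at least $1-\delta$ (Proposition~\ref{prop:termination}).
\end{itemize}

\subsection{Related literature}

The problem and the alternation between adding scenarios and refining an approximation are due to Kager and Thielen~\cite{KT}. We know of no later improvement of~\eqref{eq:KT}. Relations between the hypervolume and other quality measures of a given approximation are studied in~\cite{BF,War}. Our deterministic construction adapts the geometric rounding of Papadimitriou and Yannakakis~\cite{PY}.

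Estimating the size of a set by searching it for an element with a rare hash value goes back to Stockmeyer~\cite{Sto}, Flajolet and Martin~\cite{FM}, and Goldwasser and Sipser~\cite{GS}. Weighted sums are estimated by optimization under random perturbations or parity constraints in~\cite{HJ,EGSS}. Closest to our use of hashing is the work of Xue et al.~\cite{XLEGS}, who maximize a count up to a constant factor by a single optimization problem with $O(L)$ replicates. Hashing has recently been applied to stochastic multi-objective optimization as well~\cite{LJX}. Combined with the standard device of passing to a Cartesian power, these techniques lead to the term $L/\eps$ in~\eqref{eq:Nstar}, and we do not regard this term on its own as new. Our main contributions are the second term and the matching lower bound.

The second term rests on the fact that the maximal points of a Poisson sample are few but carry all of the sample's information about the volume of the sampled set. This principle comes from statistics. Baldin and Rei\ss~\cite{BR} estimate the volume of a convex body from the hull of a Poisson sample and its number of vertices, and Last and Molchanov~\cite{LM1,LM2} treat general hull operators, including Pareto maxima. The number of maxima of random points in a planar monotone set is studied by Devroye~\cite{Dev}. In our setting, no sample from the dominated region is available. We use its distribution only to calibrate the hash bonus.

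Finally, computing a hypervolume amounts to integrating a monotone function of $d-1$ variables. From $N$ function values, the optimal errors are of order $N^{-1/(d-1)}$ for deterministic and $N^{-1/(d-1)-1/2}$ for adaptive randomized methods~\cite{Nov,Pap}. For fixed $U$ and $L$, our error is of order $N^{-1/(d-1)-1}$. This is possible because the solver of a master problem chooses the $N$ points by optimization.

\section{Fundamentals}\label{sec:fund}

We write $[n]\coloneqq\{1,\dots,n\}$ and compare vectors componentwise. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

\subsection{Multi-objective two-stage robust optimization}

Let $S$ be a finite set of scenarios and $\X\ne\emptyset$ a set of first-stage decisions. For $s\in S$ and $x\in\X$, let $\Y^s(x)$ be the possibly empty set of second-stage decisions. As in~\cite{KT}, these sets are feasible sets of mixed-integer programs (MIPs) whose constraints are jointly linear in $x$ and $y$. The objectives $f^s_1,\dots,f^s_d$ are affine, nonnegative, and to be minimized. Given a reference point $\refpt\in\R^d_{>0}$, we work with the normalized \emph{gains}
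\[
g^s_\ell(x,y)\coloneqq1-f^s_\ell(x,y)/\refpt_\ell\le1,\qquad \ell\in[d].
\]

\begin{definition}
The \emph{dominated region} and the \emph{hypervolume} for $s$ and $x$ are
\[
K^s(x)\coloneqq\{u\in[0,1]^d: u\le g^s(x,y)\text{ for some }y\in\Y^s(x)\},\qquad \HV^s(x)\coloneqq\vol K^s(x).
\]
The \emph{overall problem} has the value $\OPT\coloneqq\sup_{x\in\X}\min_{s\in S}\HV^s(x)$.
\end{definition}

For $d=2$ and under the external stability assumption made in~\cite{KT}, this is the problem considered there, with all hypervolumes divided by $\refpt_1\refpt_2$.

The slab model cannot do better than~\eqref{eq:KT} suggests. Suppose that the attainable gains are $(1,0)$ and $(a,1)$. Then the hypervolume is $a$, the slab model has the value $w\lfloor a/w\rfloor$, and none of its $\lfloor1/w\rfloor$ slabs is removed in preprocessing. An error of at most $\eps U$ for all $a\le U$, where $\eps<1$, therefore forces $w\le\eps U$.

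\subsection{Discretization}\label{sec:grid}

Fix rational numbers $U\in(0,1]$ and $\eps\in(0,1/4]$, and let $\Lambda=\ln(e/U)\ge1$. Let $b$ be the smallest integer with
\[
M\coloneqq2^b-1\ge\frac{2d}{\eps U}.
\]
Points of the grid $[M]^d$ will be represented in binary, so the size of our models depends on $b=O(\Lambda+\log(1/\eps))$ and not on $M$.

For $A\subseteq[M]^d$, let $\dn A\coloneqq\{c\in[M]^d:c\le a\text{ for some }a\in A\}$, let $\Max A$ be the set of maximal elements of $A$, and put $v(A)\coloneqq|A|/M^d$. We call $A$ a \emph{down-set} if $A=\dn A$, and an \emph{antichain} if $A=\Max A$. The \emph{cell} of $c\in[M]^d$ is $Q_c\coloneqq\prod_{\ell}\bigl((c_\ell-1)/M,\,c_\ell/M\bigr]$. We discretize the dominated region by the down-set
\[
C^s(x)\coloneqq\{c\in[M]^d:c/M\in K^s(x)\}.
\]
For a down-set $C$, let $C_U$ be obtained by repeatedly deleting the lexicographically largest element until $v(C_U)\le U$. Then $C_U$ is again a down-set.

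\begin{lemma}\label{lem:grid}
For $s\in S$, $x\in\X$, and $C=C^s(x)$, we have
\[
v(C)\le\HV^s(x)\qquad\text{and}\qquad v(C_U)\ge\min\{\HV^s(x),U\}-\eps U/2 .
\]
\end{lemma}

\begin{proof}
The cells $Q_c$, $c\in C$, are disjoint subsets of $K^s(x)$, which gives the first inequality. If $u\in K^s(x)$ has all coordinates at least $1/M$, then $\lfloor Mu\rfloor\in C$. These points therefore have total volume at most $v(C)$, and the remaining points have volume at most $d/M$. Hence, $v(C)\ge\HV^s(x)-d/M$. If $C_U\ne C$, then $v(C_U)>U-M^{-d}\ge U-d/M$. The claim follows from $d/M\le\eps U/2$.
\end{proof}

Let $\C\coloneqq\{C^s(x):s\in S,\ x\in\X\}$, which is a finite family. Given $\delta\in(0,1)$, we let $L$ be any integer with
\begin{equation}\label{eq:L}
L\ge\max\{4,\ \log_2(|\C|/\delta)\}.
\end{equation}
For finite $\X$, we can use $|\C|\le|\X||S|$. For instance, $L=O(n_x+\log(|S|/\delta))$ suffices if there are $n_x$ binary first-stage variables. Appendix~\ref{app:L} bounds $|\C|$ in the presence of continuous first-stage variables.

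\section{Algorithm}\label{sec:alg}

The algorithm maintains a scenario subset $D\subseteq S$ and an upper bound $U$ on $\OPT$. In each iteration, it solves a master problem $\MAS_D$ with error $\eps U$. It then halves $U$, adds a scenario, or terminates. We first state the algorithm, then define and analyze the master problem, and finally prove correctness.

\subsection{Algorithm outline}

Algorithm~\ref{alg:main} starts by deciding whether $\OPT>0$. The MIP used for this has one copy of the second stage per scenario. The remaining steps are grouped into \emph{phases} with a fixed value of $U$. The number $Z^s(x)$ is the value of the single-scenario master problem $\MAS_{\{s\}}$ with the first-stage decision fixed to $x$. It takes the place of the epsilon-constraint evaluation in~\cite{KT}.

\begin{algorithm}[ht]
\caption{\CCG{} with scored antichains}\label{alg:main}
\begin{algorithmic}[1]
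\Statex \textbf{Input:} Rational target gap $\TG\in(0,1)$, failure probability $\delta\in(0,1)$.
\State $\eta^*\gets\sup\{\eta: x\in\X,\ y^s\in\Y^s(x),\ g^s_\ell(x,y^s)\ge\eta\ \ \forall s\in S,\ \ell\in[d]\}$, with $\sup\emptyset=-\infty$.
\If{$\eta^*\le0$} \Return ``$\OPT=0$''. \EndIf
\State $\eps\gets\TG/4$ and $D\gets\{s_0\}$ for an arbitrary $s_0\in S$.
\For{$j=0,1,2,\dots$}
\State $U\gets2^{-j}$ and $\delta_j\gets\delta/((j+1)(j+2))$.
\State Set up the model of Section~\ref{sec:master} for $(\eps,U,\delta_j)$, using fresh random bits.
\Loop
\State Compute a master solution $(\tilde x,\tilde z)$ of $\MAS_D$.
\If{$\tilde z+\eps U\le U/2$} go to the next phase.\label{line:halve} \EndIf
\If{$Z^s(\tilde x)\ge\tilde z$ for all $s\in S\setminus D$} \Return $\tilde x$.\label{line:return} \EndIf
\State Add a scenario $s\in S\setminus D$ minimizing $Z^s(\tilde x)$ to $D$.
\EndLoop
\EndFor
\end{algorithmic}
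\end{algorithm}

\subsection{Scored antichains and master problem}\label{sec:master}

Let $\A_N$ be the family of antichains in $[M]^d$ with at most $N$ elements, including the empty one. The \emph{list} of $A\in\A_N$ consists of its elements in lexicographically decreasing order, padded with zero vectors to length $N$. Writing each entry with $b$ bits gives an injective map $\code\colon\A_N\to\{0,1\}^n$, where $n\coloneqq Ndb$.

Given a \emph{score} $\sigma\colon\A_N\to\mathbb{Q}$ and $\emptyset\ne D\subseteq S$, the master problem $\MAS_D$ is
\begin{subequations}\label{eq:master}
\begin{align}
\max\quad&z\\
\text{s.t.}\quad&z\le\sigma(A^s)&&\forall s\in D\label{eq:m1}\\
&(c^{s,1},\dots,c^{s,N})\text{ is the list of some }A^s\in\A_N&&\forall s\in D\label{eq:m2}\\
&c^{s,i}\le M\cdot g^s(x,y^{s,i}),\quad y^{s,i}\in\Y^s(x)&&\forall s\in D,\ i\in[N]\\
&x\in\X.
\end{align}
\end{subequations}
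It contains $N$ copies of the second stage per scenario. We consider two choices of $N$ and $\sigma$.

\paragraph{The deterministic model}
Here, an antichain is scored by its hypervolume:
\[
N\coloneqq\bigl\lceil(5(d-1)\Lambda/\eps)^{d-1}\bigr\rceil,\qquad\sigma(A)\coloneqq v(\dn A).
\]

\paragraph{The randomized model}
Here, we set
\[
N\coloneqq\Bigl\lceil\min\bigl\{12L/\eps,\ 6d^2(6\Lambda L/\eps)^{1-1/d}\bigr\}\Bigr\rceil,\qquad
\lambda\coloneqq L+4,\qquad\tau\coloneqq\frac{\eps U}{4\lambda+2}.
\]
Define $q\in(0,1)$ by $1-q=2^{-1/(\tau M^d)}$, and let $\kappa$ be a rational number with
\[
\log_2(1/q)\le\kappa\le\log_2(1/q)+1/N .
\]
Draw $G\in\{0,1\}^{(n+2)\times n}$ and $h\in\{0,1\}^{n+2}$ independently and uniformly at random. Let $\zeta(A)$ be the number of leading zeros of the vector $G\cdot\code(A)+h\bmod2$. The score is
\begin{equation}\label{eq:score}
\sigma(A)\coloneqq v(\dn A)+\tau\bigl(\zeta(A)-\kappa|A|-\lambda\bigr).
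\end{equation}
The values of a random affine map over $\mathbb{F}_2$ at two distinct points are independent and uniform. Hence, the variables $\zeta(A)$ are pairwise independent and satisfy
\begin{equation}\label{eq:hash}
\Pr[\zeta(A)\ge k]=2^{-k}\quad\text{for }k\in\{0,\dots,n+2\},\qquad
\Pr[\zeta(A)\ge t]\le2^{-t}\quad\text{for }t\in\R .
\end{equation}

Using the model with the smaller $N$ gives $N=O(N^*)$. In both models, Constraints~\eqref{eq:m1} and~\eqref{eq:m2} have a linear mixed-integer formulation of size polynomial in $N$ and $b$. For $d=2$, it has $O(Nb)$ variables and constraints per scenario; see Appendix~\ref{app:linear}.

For fixed $x$, Problem~\eqref{eq:master} separates by scenario. The block of scenario $s$ is feasible if and only if $K^s(x)\neq\emptyset$, and its feasible antichains are then exactly those in $\A_N$ that are contained in $C^s(x)$. Thus,
\[
Z^s(x)=\max\{\sigma(A):A\in\A_N,\ A\subseteq C^s(x)\}\quad\text{if }K^s(x)\ne\emptyset,
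\]
and we put $Z^s(x)\coloneqq-\infty$ otherwise. Since $\sigma$ takes finitely many values, a feasible master problem has an optimal solution. We call its components $(\tilde x,\tilde z)$ a \emph{master solution} and note that
\begin{equation}\label{eq:decomp}
\tilde z=\min_{s\in D}Z^s(\tilde x)=\max_{x\in\X}\min_{s\in D}Z^s(x).
\end{equation}

\subsection{Discretization error and optimality gap}

We first compare the best score of an antichain in a fixed down-set $C$ with $v(C)$. The bounds on $\OPT$ then follow from Lemma~\ref{lem:grid}.

\subsubsection{Error of the deterministic model}

\begin{lemma}\label{lem:det}
Every down-set $C$ with $v(C)\le U$ contains an antichain $A$ with
\[
|A|\le(5(d-1)\Lambda/\eps)^{d-1}\qquad\text{and}\qquad v(\dn A)\ge v(C)-\eps U/2 .
\]
\end{lemma}

\begin{proof}
Let $\alpha\coloneqq\eps/(4(d-1))$ and $t_j\coloneqq U((1+\alpha)^j-1)$ for $j\ge0$, so that $t_{j+1}-t_j=\alpha(t_j+U)$. Since $\ln(1+\alpha)\ge4\alpha/5$, the number of values $t_j$ in $(0,1]$ is at most
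\[
\frac{\ln(1+1/U)}{\ln(1+\alpha)}\le\frac{5(d-1)\Lambda}{\eps}.
\]
For $t>0$, let $t^+$ be the smallest $t_j$ with $t_j\ge t$. Put $K_0\coloneqq\bigcup_{c\in C}Q_c$ and
\[
K_\ell\coloneqq\{u\in(0,1]^d:(u_1^+,\dots,u_\ell^+,u_{\ell+1},\dots,u_d)\in K_0\},\qquad\ell\in[d-1].
\]
A nonempty fiber of $K_{\ell-1}$ in direction $\ell$ is an interval $(0,a]$. The corresponding fiber of $K_\ell$ is $(0,t_j]$, where $t_j\le a<t_{j+1}$, so its length is smaller by at most $\alpha(a+U)$. Integration over the other coordinates gives
\[
0\le\vol K_{\ell-1}-\vol K_\ell\le\alpha(\vol K_{\ell-1}+U)\le2\alpha U .
\]
Consequently, $\vol K_{d-1}\ge v(C)-\eps U/2$.

For each tuple $(t_{j_1},\dots,t_{j_{d-1}})$ over which $K_0$ has a nonempty fiber in direction $d$, select the element of $C$ whose cell contains the top point of this fiber. Let $A$ consist of the maximal selected elements. Then $|A|$ obeys the stated bound. Every point of $K_{d-1}$ lies below one of the top points and hence in a cell $Q_c$ with $c\in\dn A$. Thus, $v(\dn A)\ge\vol K_{d-1}$.
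\end{proof}

\subsubsection{Error of the randomized model}

For a down-set $C$, let $R\subseteq C$ contain each element independently with probability $q$. This random set is used only in the analysis. An antichain $A\subseteq C$ equals $\Max R$ if and only if $A\subseteq R\subseteq\dn A$. Therefore,
\begin{equation}\label{eq:pi}
\pi_C(A)\coloneqq\Pr[\Max R=A]=q^{|A|}(1-q)^{|C|-|\dn A|},
\end{equation}
and these numbers sum to one over all antichains $A\subseteq C$. The next lemma shows that at least half of this mass lies on $\A_N$.

\begin{lemma}\label{lem:maxima}
Let $C$ be a down-set with $v(C)\le U$, and let $\beta\coloneqq(\ln2)/\tau$. Then
\[
\E|\Max R|\le\min\bigl\{\beta U,\ 3d^2(\beta U\Lambda)^{1-1/d}\bigr\}\le N/2 .
\]
\end{lemma}

\begin{proof}
Since $8\le\lambda\le2L$, we have $\beta U=(4\lambda+2)(\ln2)/\eps\le3\lambda/\eps\le6L/\eps$. This proves the second inequality. We prove the first one in three steps.

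\emph{Step 1 (Poisson process).}
Let $\Pi$ be a Poisson process of intensity $\beta$ on $K\coloneqq\bigcup_{c\in C}Q_c$. The cells are hit by $\Pi$ independently, each with probability $1-e^{-\beta/M^d}=q$. We may thus take $R=\{c:Q_c\cap\Pi\ne\emptyset\}$.

Let $c\in\Max R$. Choose a point of $\Pi$ in $Q_c$ and a maximal point of $\Pi$ above it. The latter lies in a cell $Q_{c'}$ with $c'\in R$ and $c'\ge c$, so $c'=c$. Hence, $|\Max R|$ is at most the number of maximal points of $\Pi$.

The Mecke equation~\cite[Theorem~4.1]{LP} states that $\E\sum_{u\in\Pi}\psi(u,\Pi\setminus\{u\})=\beta\int_K\E\,\psi(u,\Pi)\,du$ for measurable $\psi\ge0$. Applied to the indicator of maximality, it yields
\begin{equation}\label{eq:mecke}
\E|\Max R|\le\beta\int_K\exp\bigl(-\beta\vol\{u'\in K:u'\ge u\}\bigr)\,du .
\end{equation}
In particular, $\E|\Max R|\le\beta U$.

\emph{Step 2 (integration along rays).}
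Let $\Xi\coloneqq\{\xi\in(0,1]^d:\max_\ell\xi_\ell=1\}$, equipped with the $(d-1)$-dimensional Lebesgue measure on each of its $d$ faces. The substitution $u=t\xi$ gives $du=t^{d-1}\,dt\,d\xi$. Put
\[
\rho(\xi)\coloneqq\sup\bigl(\{0\}\cup\{t:t\xi\in K\}\bigr)\le1,\qquad P(\xi)\coloneqq\prod_\ell\xi_\ell .
\]
Then $\int_\Xi\rho^d\,d\xi=d\vol K\le dU$. For $0<t<\rho(\xi)$, the box with corners $t\xi$ and $\rho(\xi)\xi$ lies in $K$ and has volume $(\rho(\xi)-t)^dP(\xi)$. Using $\int_0^\infty e^{-t^d}dt\le1$, we obtain from~\eqref{eq:mecke} that
\[
\E|\Max R|\le\beta\int_\Xi\int_0^{\rho}t^{d-1}e^{-\beta P(\rho-t)^d}\,dt\,d\xi
\le\beta^{1-1/d}\int_\Xi\rho^{d-1}P^{-1/d}\,d\xi .
\]

\emph{Step 3 (splitting the directions).}
Let $\Xi_1\coloneqq\{\xi\in\Xi:\min_\ell\xi_\ell\ge U\}$. Then $\int_{\Xi_1}P^{-1}d\xi=d(\ln(1/U))^{d-1}$, and H\"older's inequality gives
\[
\int_{\Xi_1}\rho^{d-1}P^{-1/d}\,d\xi\le(dU)^{1-1/d}\,(d\Lambda^{d-1})^{1/d}=d\,(U\Lambda)^{1-1/d}.
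\]
On each face of $\Xi\setminus\Xi_1$, one of the $d-1$ free coordinates is less than $U$. As $\rho\le1$ and $\int_0^at^{-1/d}dt=\frac{d}{d-1}a^{1-1/d}$, we get
\[
\int_{\Xi\setminus\Xi_1}\rho^{d-1}P^{-1/d}\,d\xi\le d(d-1)\Bigl(\frac{d}{d-1}\Bigr)^{d-1}U^{1-1/d}\le3d(d-1)\,U^{1-1/d}.
\]
The two bounds add up to at most $3d^2(U\Lambda)^{1-1/d}$.
\end{proof}

The score~\eqref{eq:score} does not depend on $C$. Nevertheless, it is calibrated to the distribution $\pi_C$ of every down-set $C$ at once. This is the key to the following result.

\begin{proposition}\label{prop:random}
In the randomized model, let $C$ be a down-set and $Z(C)\coloneqq\max\{\sigma(A):A\in\A_N,\ A\subseteq C\}$.
\begin{enumerate}
\item[(a)] We have $\Pr[Z(C)>v(C)]\le2^{-\lambda}$.
\item[(b)] If $v(C)\le U$, then $\Pr[Z(C)<v(C)-\eps U/2]\le2^{3-\lambda}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A\in\A_N$ with $A\subseteq C$. By~\eqref{eq:pi} and the definition of $q$,
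\[
\log_2\frac1{\pi_C(A)}=|A|\log_2\frac1q+\frac{v(C)-v(\dn A)}{\tau}.
\]
Solving for $v(\dn A)$ and substituting into~\eqref{eq:score} gives
\begin{equation}\label{eq:identity}
\sigma(A)=v(C)+\tau\Bigl(\zeta(A)-\log_2\frac1{\pi_C(A)}-\lambda-\gamma_A\Bigr),
\end{equation}
where $\gamma_A\coloneqq|A|(\kappa-\log_2(1/q))\in[0,1]$.

For~(a), note that $\sigma(A)>v(C)$ requires $\zeta(A)\ge\lambda+\log_2(1/\pi_C(A))$. By~\eqref{eq:hash}, this has probability at most $2^{-\lambda}\pi_C(A)$. Summing over $A$ proves the claim.

For~(b), let
\[
\mathcal G\coloneqq\{A\in\A_N:A\subseteq C,\ \pi_C(A)\ge2^{-n-2}\}.
\]
By Lemma~\ref{lem:maxima} and Markov's inequality, the antichains in $\A_N$ have total mass at least $1/2$ under $\pi_C$. Since $|\A_N|\le2^n$, those outside $\mathcal G$ have mass at most $1/4$. Hence, $\sum_{A\in\mathcal G}\pi_C(A)\ge1/4$.

For $A\in\mathcal G$, put $k(A)\coloneqq\lceil\log_2(1/\pi_C(A))\rceil-\lambda\le n+2$. If $\zeta(A)\ge k(A)$ for some $A\in\mathcal G$, then~\eqref{eq:identity} yields
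\[
Z(C)\ge\sigma(A)\ge v(C)-\tau(2\lambda+1)=v(C)-\eps U/2 .
\]
This event is certain if some $k(A)$ is nonpositive. Otherwise, let $W$ be the number of $A\in\mathcal G$ with $\zeta(A)\ge k(A)$. By~\eqref{eq:hash},
\[
\E W=\sum_{A\in\mathcal G}2^{-k(A)}\ge2^{\lambda-1}\sum_{A\in\mathcal G}\pi_C(A)\ge2^{\lambda-3}.
\]
Pairwise independence gives $\operatorname{Var}W\le\E W$. Chebyshev's inequality now shows that $\Pr[W=0]\le1/\E W\le2^{3-\lambda}$.
\end{proof}

\subsubsection{Optimality gap}

We can now prove our main result, which strengthens~\eqref{eq:KT}.

\begin{theorem}\label{thm:bounds}
Let $d\ge2$, $\eps\in(0,1/4]$, $U\in(0,1]$, and $\delta\in(0,1)$, and let $L$ satisfy~\eqref{eq:L}. The following statements hold with certainty in the deterministic model, and jointly with probability at least $1-\delta$ in the randomized model.
\begin{enumerate}
\item[(a)] For all $s\in S$ and $x\in\X$ with $K^s(x)\ne\emptyset$,
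\[
\min\{\HV^s(x),U\}-\eps U\ \le\ Z^s(x)\ \le\ \HV^s(x).
\]
\item[(b)] If $\OPT>0$, then, for every $\emptyset\ne D\subseteq S$, every master solution $(\tilde x,\tilde z)$ of $\MAS_D$ satisfies
\[
\min_{s\in S}Z^s(\tilde x)\le\min_{s\in S}\HV^s(\tilde x)\le\OPT
\qquad\text{and}\qquad
\min\{\OPT,U\}\le\tilde z+\eps U .
\]
\end{enumerate}
In particular, if $0<\OPT\le U$, then $O(N^*)$ copies per scenario suffice to obtain
\[
\min_{s\in S}Z^s(\tilde x)\ \le\ \OPT\ \le\ \tilde z+\eps U .
\]
\end{theorem}

\begin{proof}
Define $Z(C)$ as in Proposition~\ref{prop:random} for either model. We claim that, for all $C\in\C$,
\begin{equation}\label{eq:good}
Z(C)\le v(C)\qquad\text{and}\qquad Z(C_U)\ge v(C_U)-\eps U/2 .
\end{equation}
In the deterministic model, the first inequality holds because $\dn A\subseteq C$ for $A\subseteq C$, and the second one is Lemma~\ref{lem:det}. In the randomized model, Proposition~\ref{prop:random} bounds the probability that~\eqref{eq:good} fails for some $C\in\C$ by
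\[
|\C|\,(2^{-\lambda}+2^{3-\lambda})=\tfrac9{16}\,|\C|\,2^{-L}\le\delta .
\]

Assume~\eqref{eq:good}. If $K^s(x)\ne\emptyset$ and $C=C^s(x)$, then $Z^s(x)=Z(C)\ge Z(C_U)$. Together with Lemma~\ref{lem:grid}, this proves~(a).

The first chain in~(b) follows from~(a) and the convention $Z^s(x)=-\infty$ for empty $K^s(x)$. For the remaining inequality, take any $x$ with $\min_{s\in S}\HV^s(x)>0$. Then all regions $K^s(x)$ are nonempty, so $\MAS_D$ is feasible. By~\eqref{eq:decomp} and~(a),
\[
\tilde z\ge\min_{s\in D}Z^s(x)\ge\min\Bigl\{\min_{s\in S}\HV^s(x),\,U\Bigr\}-\eps U .
\]
Taking the supremum over $x$ completes the proof.
\end{proof}

The choice $U=1$ is always admissible. For $d=2$, the theorem then gives the error $O(\min\{1/N,\ L/N^2\})$ with $N$ copies, whereas~\eqref{eq:KT} gives $O(1/N)$.

\subsection{Correctness and finite termination}

\begin{proposition}\label{prop:termination}
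Algorithm~\ref{alg:main} reports ``$\OPT=0$'' if and only if $\OPT=0$. If $\OPT>0$, it terminates almost surely, and the following statements hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] The returned decision satisfies $\min_{s\in S}\HV^s(\tilde x)\ge\OPT/(1+\TG)$.
\item[(b)] The problem $\MAS_D$ is solved at most $|S|+\log_2(1/\OPT)$ times, each time with $U\ge\OPT$ and hence with $\Lambda\le\ln(e/\OPT)$.
\end{enumerate}
If only the deterministic model is used, all of this holds with certainty.
\end{proposition}

\begin{proof}
We have $\HV^s(x)>0$ if and only if some $y\in\Y^s(x)$ has $d$ positive gains. Since $S$ is finite, $\OPT>0$ is therefore equivalent to $\eta^*>0$. Assume from now on that this is the case. Then every master problem is feasible, regardless of the random bits. Each phase is finite, since every iteration that does not end it enlarges $D$.

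Call phase $j$ \emph{good} if the statements of Theorem~\ref{thm:bounds} hold for its model. This has probability at least $1-\delta_j$. In a good phase with $U\le\OPT$, we have $\tilde z+\eps U\ge U$, so the test in Line~\ref{line:halve} fails and the algorithm terminates in this phase. As $\delta_j\to0$, the algorithm terminates almost surely.

Since $\sum_j\delta_j=\delta$, all phases are good with probability at least $1-\delta$. Suppose that they are. Initially, $\OPT\le1=U$. If $\OPT\le U$ and the test in Line~\ref{line:halve} succeeds, then $\OPT\le\tilde z+\eps U\le U/2$. Hence, $\OPT\le U$ holds throughout, and $U$ is halved at most $\log_2(1/\OPT)$ times. At most $|S|-1$ iterations add a scenario, and one iteration returns a decision. This proves~(b).

When $\tilde x$ is returned in Line~\ref{line:return}, we have $\tilde z>(1/2-\eps)U\ge U/4$. By~\eqref{eq:decomp}, we also have $\min_{s\in S}Z^s(\tilde x)=\tilde z$. Theorem~\ref{thm:bounds} therefore gives
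\[
\OPT\le\tilde z+\eps U\le(1+4\eps)\,\tilde z\le(1+\TG)\min_{s\in S}\HV^s(\tilde x).\qedhere
\]
\end{proof}

For finite $\X$, all phases in~(b) can be run with $L=O\bigl(\log(|\X||S|/\delta)+\log\ln(e/\OPT)+1\bigr)$. In contrast to~\cite[Proposition~3.8]{KT}, no condition linking the target gap to $\OPT$ is needed.

\section{Lower bounds}\label{sec:lower}

We now show that the number of copies in Theorem~\ref{thm:bounds} is optimal up to a constant factor. A single scenario suffices for this, so we drop the index $s$.

\begin{definition}\label{def:scheme}
An \emph{$N$-copy scheme} receives $\eps$, $U$, the set $\X$, the second-stage variables, and the gain function $g$, but not the constraints describing the sets $\Y(x)$. It draws a random function $F$ with values in $\R\cup\{-\infty\}$, and its value on an instance is
\[
z_F\coloneqq\sup\{F(x,y^1,\dots,y^N):x\in\X,\ y^1,\dots,y^N\in\Y(x)\}.
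\]
The scheme is \emph{accurate} on the instance if $|z_F-\OPT|\le\eps U$ with probability at least $3/4$. It is \emph{deterministic} if $F$ is not random.
\end{definition}

Auxiliary variables and constraints can be absorbed into $F$ by maximizing over them. Thus, the definition covers the slab model of~\cite{KT} with all slabs kept, any variant with nonuniform slabs fixed in advance, the exact quadratic model of~\cite[Appendix~A]{KT}, and both of our models.

The hard instances are built from many points of equal weight that lie on a hyperboloid.

\begin{lemma}\label{lem:points}
For every integer $m\ge2$ and every rational $U\in(0,1]$, there are rational points $u^1,\dots,u^T\in(0,1]^d$ with the following properties:
\begin{enumerate}
\item[(a)] $T\ge4$ and $T\ge(m\Lambda/2)^{d-1}/(d-1)!$.
\item[(b)] The union of the boxes $[0,u^i]$ has volume $V\coloneqq16^{-d}U$.
\item[(c)] Each box has a subset of volume at least $V/(2mT)$ that meets no other box.
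\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta\coloneqq1-1/m$, $r\coloneqq2d+\lfloor\frac12\log_2(1/U)\rfloor$, and $\nu\coloneqq mr$. Consider the points $(\theta^{j_1},\dots,\theta^{j_d})$ for all $j\in\Z^d_{\ge0}$ with $|j|\coloneqq\sum_\ell j_\ell=\nu$. Their number is $T=\binom{\nu+d-1}{d-1}$. Since $\nu\ge8$ and $r\ge\Lambda/2$, this gives~(a).

The sets $B_j\coloneqq\prod_\ell(\theta^{j_\ell+1},\theta^{j_\ell}]$, $j\in\Z^d_{\ge0}$, partition $(0,1]^d$. The box of the point with index $j$ contains $B_{j'}$ if $j'\ge j$ and is disjoint from $B_{j'}$ otherwise. Hence, the union of the boxes has volume
\[
V'=\sum_{k\ge\nu}V_k,\qquad\text{where }V_k\coloneqq\binom{k+d-1}{d-1}\theta^k(1-\theta)^d .
\]
For $k\ge\nu\ge2dm$, we have
\[
\frac{V_{k+1}}{V_k}=\theta\Bigl(1+\frac{d-1}{k+1}\Bigr)\le1-\frac1{2m},
\]
so $V'\le2mV_\nu$. For $|j|=\nu$, the set $B_j$ meets only the box with index $j$ and has volume $V_\nu/T\ge V'/(2mT)$.

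Finally, $\theta^m\ge1/4$ implies that $V'\ge\theta^\nu\ge4^{-r}\ge V$. Multiplying the first coordinate of every point by $V/V'\le1$ yields~(b) and~(c).
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\ge2$, there is a constant $c_d>0$ such that the following statements hold for all rational $0<\eps\le16^{-d}/32$ and $U\in(0,1]$ and all integers $L\ge4$.
\begin{enumerate}
\item[(a)] If an $N$-copy scheme is accurate on all instances with $\X=\{0,1\}^L$ and $0<\OPT\le U$, then
\[
N\ge c_d\min\bigl\{(\Lambda/\eps)^{d-1},\ (\Lambda L/\eps)^{1-1/d},\ L/\eps\bigr\}.
\]
\item[(b)] If a deterministic $N$-copy scheme is accurate on all instances with $|\X|=1$ and $0<\OPT\le U$, then $N\ge c_d(\Lambda/\eps)^{d-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eps'\coloneqq16^d\eps\le1/32$ and $\bar m\coloneqq\lfloor1/(16\eps')\rfloor$. Then $\bar m\ge2$ and $\bar m\ge1/(32\eps')$. Fix an integer $m$ with $2\le m\le\bar m$, and take the points from Lemma~\ref{lem:points}. Note that $\eps U=\eps'V$.

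\emph{Step 1 (instances).}
The second stage chooses a unit vector $y\in\{0,1\}^T$ and has the gain $g(x,y)=\sum_iy_iu^i$. An instance is specified by sets $I_x\subseteq[T]$, $x\in\X$, where $I_x$ contains the indices that may be chosen for $x$. It has a jointly linear description: for each $x'\in\X$ and $i\notin I_{x'}$, we require that $y_i$ be at most the Hamming distance between $x$ and $x'$, which is affine in $x$. These instances differ only in their second-stage constraints, so $F$ has the same distribution for all of them. All of them satisfy $\OPT\le V\le U$.

Let $\varphi\coloneqq4m\eps'\le1/4$ and $k\coloneqq\lfloor\varphi T\rfloor+1\le T/2$. If $I_x$ omits exactly $k$ indices, then Lemma~\ref{lem:points}~(c) gives
\begin{equation}\label{eq:loss}
0<\HV(x)\le V-\frac{kV}{2mT}<V-\frac{\varphi V}{2m}=V-2\eps U .
\end{equation}
Given $F$, we call unit vectors $y^1,\dots,y^N$ a \emph{witness} for $x$ if $F(x,y^1,\dots,y^N)\ge V-\eps U$. If~\eqref{eq:loss} holds for all $x$ and some witness is feasible, then $z_F>\OPT+\eps U$.

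\emph{Step 2 (deterministic schemes).}
Let $\X=\{x\}$ and $m=\bar m$. Accuracy on the instance with $I_x=[T]$ implies that $x$ has a witness. If $N\le T/2$, we can remove $k$ indices that this witness does not use, and the scheme is not accurate on the resulting instance. Hence, $N>T/2$, and Lemma~\ref{lem:points}~(a) proves~(b).

\emph{Step 3 (randomized schemes).}
Let $\X=\{0,1\}^L$. We claim that
\begin{equation}\label{eq:claim}
N>\min\{T/4,\ L/(8\varphi)\}.
\end{equation}
Suppose not. For $x\in\X$, consider the instance with $I_x=[T]$ and $I_{x'}=\emptyset$ for all $x'\ne x$. Its optimal value is $V$, so $x$ has a witness with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least $2^{L-1}$ decisions have a witness. Condition on such a function $F$, and fix one witness for each of these decisions.

Now form a random instance, independently of $F$, by removing a uniformly random $k$-element subset from $[T]$ independently for each $x$. A fixed witness uses at most $N$ indices. It therefore remains feasible with probability at least
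\[
\prod_{i=0}^{k-1}\Bigl(1-\frac N{T-i}\Bigr)\ge\Bigl(1-\frac{2N}T\Bigr)^k\ge2^{-4Nk/T}\ge2^{-4N\varphi-1}\ge2^{-L/2-1}\ge2^{1-L}.
\]
Here, we used $k\le T/2$, the inequality $1-t\ge4^{-t}$ for $t\in[0,1/2]$, the bounds $k\le\varphi T+1$, $N\le T/4$, and $N\le L/(8\varphi)$, and finally $L\ge4$.

These events are independent for different decisions, so some witness remains feasible with probability at least $1-1/e$. By~\eqref{eq:loss}, the error of the scheme on the random instance thus exceeds $\eps U$ with probability at least $(1-1/e)/2>1/4$. By averaging, the same is true for some fixed instance. This contradiction proves~\eqref{eq:claim}.

\emph{Step 4 (choice of $m$).}
By~\eqref{eq:claim} and Lemma~\ref{lem:points}~(a), we have
\[
N=\Omega\bigl(\min\{(m\Lambda)^{d-1},\ L/(m\eps)\}\bigr)\qquad\text{for every integer }m\in[2,\bar m].
\]
The first term increases and the second term decreases in $m$. Both equal $(\Lambda L/\eps)^{1-1/d}$ at $m^*\coloneqq(L/(\eps\Lambda^{d-1}))^{1/d}$. There are three cases:
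\begin{itemize}
\item If $2\le m^*\le\bar m$, then $m=\lfloor m^*\rfloor\ge m^*/2$ gives $N=\Omega((\Lambda L/\eps)^{1-1/d})$.
\item If $m^*<2$, then $m=2$ gives $N=\Omega(L/\eps)$.
\item If $m^*>\bar m$, then $m=\bar m$ gives $N=\Omega((\Lambda/\eps)^{d-1})$.
\end{itemize}
In each case, (a) follows.
\end{proof}

For the instances in part~(a), Theorem~\ref{thm:bounds} applies with $\delta=1/4$ and the parameter $L+2$, and it yields an accurate scheme. Hence, the smallest possible number of copies is $\Theta(N^*)$. Likewise, it is $\Theta((\Lambda/\eps)^{d-1})$ for deterministic schemes. In particular, the error $O(L/N^2)$ for two objectives cannot be achieved by a deterministic scheme, and its dependence on $L$ cannot be removed.

\section{Conclusion}\label{sec:concl}

For every fixed number of objectives, we have determined up to a constant factor how many copies of the second stage a master problem needs in order to approximate the optimal worst-case hypervolume. For two objectives, the number $1/(\eps U)$ required by the slab decomposition drops to $\Theta(\min\{\Lambda/\eps,\sqrt{\Lambda L/\eps},L/\eps\})$. The corresponding \CCG{} algorithm terminates for every positive target gap.

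Our results concern the size and the number of the MIPs to be solved, and not the time a solver spends on them. We have not tested the models computationally. The constants are not optimized, and parity constraints can be hard for MIP solvers, so the deterministic model is likely to be preferable for moderate target gaps. The lower bound is restricted to the schemes of Definition~\ref{def:scheme}, and methods that exploit the structure of the second-stage constraints may need fewer copies. A natural case to study next is that of continuous second-stage variables, where the dominated regions are convex and antichains could be replaced by vertex sets of convex hulls.

\appendix

\section{A linear formulation of the master problem}\label{app:linear}

We linearize Constraints~\eqref{eq:m1} and~\eqref{eq:m2} for one scenario and omit its index. Each entry is written as $c^i_\ell=\sum_{j=0}^{b-1}2^j\omega^i_{\ell j}$ with binary variables $\omega^i_{\ell j}$. Together, these form a vector $\omega\in\{0,1\}^n$.

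\paragraph{Two objectives}
We introduce binary variables $a^i$, $i\in[N]$, that mark the used positions of the list, and we put $c_1^{N+1}\coloneqq0$ and $c_2^0\coloneqq0$. For $i\in[N]$, we require
\[
c_1^i\le Ma^i,\qquad c_2^i\le Ma^i,\qquad c_1^i-c_1^{i+1}\ge a^i,\qquad c_2^i-c_2^{i-1}\ge1-(M+1)(1-a^i).
\]
If $a^i=0$, then $c^i=0$ and all later positions are unused. On the used positions, both coordinates are positive, the first one strictly decreases, and the second one strictly increases. The solutions are thus exactly the lists of the antichains $A\in\A_N$. For these, we have $\omega=\code(A)$ and
\[
|A|=\sum_{i=1}^Na^i,\qquad|\dn A|=\sum_{i=1}^N(c_1^i-c_1^{i+1})\,c_2^i .
\]
For continuous variables $\mu^i_j$ with
\[
\mu^i_j\le c_1^i-c_1^{i+1},\qquad\mu^i_j\le M\omega^i_{2j},
\]
the largest possible value of $\sum_{i,j}2^j\mu^i_j$ is therefore $|\dn A|$.

For each row $G_k$ of $G$, $k\in[n+2]$, we add variables $r_k\in\Z_{\ge0}$, $o_k\in\{0,1\}$, and $t_k\ge0$ with
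\[
G_k\,\omega+h_k=2r_k+o_k,\qquad t_k\le1-o_k,\qquad t_k\le t_{k-1},
\]
where $t_0\coloneqq1$. The largest possible value of $\sum_{k\ge1}t_k$ is $\zeta(A)$. Constraint~\eqref{eq:m1} becomes
\[
z\le\frac1{M^2}\sum_{i,j}2^j\mu^i_j+\tau\Bigl(\sum_{k=1}^{n+2}t_k-\kappa\sum_{i=1}^Na^i-\lambda\Bigr).
\]
In the deterministic model, the second summand and the parity constraints are omitted. In total, we have used $O(Nb)$ variables and constraints.

The parity constraints above are dense. However, the analysis uses only pairwise independence and~\eqref{eq:hash}. Since there are pairwise independent hash families with circuits of linear size~\cite{IKOS}, the gate encoding described next also allows for a formulation with $O(Nb)$ nonzero coefficients.

\paragraph{More objectives}
For fixed $d$, one can check in time polynomial in $N$ and $b$ whether $\omega$ is the code of an antichain $A$, and one can compute $|A|$, $\zeta(A)$, and $|\dn A|$ within the same bound. For the last quantity, the coordinates of the points in $A$ cut the relevant part of the grid into at most $N^d$ boxes, each of which is contained in or disjoint from $\dn A$. Hence, a circuit of AND and NOT gates that outputs the result of the check and the binary digits of these three numbers can be constructed in polynomial time. Each gate is modeled by one binary variable and at most three linear constraints, and $\sigma(A)$ is an affine function of the output variables.

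\section{Continuous first-stage variables}\label{app:L}

The deterministic model needs no assumption on $\X$. For the randomized model, the following lemma provides a value of $L$ that is polynomial in the size of the instance, in $b$, and in $\log(1/\delta)$ whenever the integer variables have explicit bounds. For any such instance and fixed $U$ and $\delta$, the number of copies is thus $O\bigl((\eps^{-1}\log(1/\eps))^{1-1/d}\bigr)$ as $\eps\to0$, with a constant depending on the instance and on $U$ and $\delta$.

\begin{lemma}
Suppose that the integer parts of $x$ and $y$ range over fixed sets of at most $2^{n_1}$ and $2^{n_2}$ vectors, respectively, that $x$ has $n_3$ continuous components, and that each second stage is described by at most $n_4$ linear inequalities. Then
\[
\log_2|\C|\le\log_2|S|+n_1+n_3\,(n_2+n_4+d+db+1).
\]
\end{lemma}

\begin{proof}
Fix $s$ and the integer part of $x$, and let $x'\in\R^{n_3}$ be the continuous part of $x$. For fixed $c\in[M]^d$ and a fixed integer part of $y$, the conditions $y\in\Y^s(x)$ and $c\le Mg^s(x,y)$ form a system $By'\le\chi(x')$ of at most $n_4+d$ inequalities in the continuous part $y'$ of $y$. Here, $\chi$ is affine and $B$ does not depend on $x'$.

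By Farkas' lemma, this system is solvable if and only if $\psi^\top\chi(x')\ge0$ for every extreme ray $\psi$ of the cone $\{\psi\ge0:\psi^\top B=0\}$. An extreme ray is determined by its support, so there are at most $2^{n_4+d}$ of them. Taking all $c$ and all integer parts of $y$ into account, we see that $C^s(x)$ is determined by which of at most $H\coloneqq2^{n_2+n_4+d+db}$ fixed affine inequalities are satisfied by $x'$.

To count these patterns, choose one point for each of them and relax all inequalities slightly. The chosen points then lie in distinct full-dimensional cells of an arrangement of at most $H$ hyperplanes in $\R^{n_3}$. There are at most $\sum_{i\le n_3}\binom Hi\le(2H)^{n_3}$ such cells. Multiplying by $|S|\,2^{n_1}$ proves the claim.
\end{proof}

\end{document}
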